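# A Counting Proof of the Minimax Rate for Laplacian Constrained Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the minimax rate for estimating a sparse Laplacian precision matrix in Frobenius norm. The rate $d\log p/n$ is due to Ying, Cardoso and Palomar, whose lower bound rests on the Le Cam–Assouad method and an affinity estimate for Gaussian mixtures. We obtain the lower bound by counting permutations and applying the Cauchy–Schwarz inequality once. The argument needs no mixtures, no packing set and no testing lemma, and it does not require the dimension to exceed the sample size. It also repairs the original test family, which leaves the parameter space. A short proof of the upper bound is included, and it extends that bound to logarithmic sample sizes.

## 1 Introduction

Learning a graph from smooth signals is often posed as estimating a Gaussian precision matrix that is constrained to be a graph Laplacian. Ying, Cardoso and Palomar (2021), cited below as YCP, studied this problem for $p\times p$ Laplacians with at most $d$ nonzero entries per row and nonzero eigenvalues in $[1/M,M]$. They identified $d\log p/n$ as the optimal rate for the loss $p^{-1}\|\widehat\Omega-\Omega\|_F^2$ with $n$ samples.

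Their central result is the lower bound, YCP's Theorem 3. Its proof adds a bipartite graph to a path and applies the Le Cam–Assouad lemma of Cai and Zhou (2012). The main difficulty is then to bound the affinity between two Gaussian mixtures. There is also a gap in the construction. The test family contains the path itself, whose second Laplacian eigenvalue is at most $\pi^2/p^2$. For large $p$, the family is therefore not contained in the parameter space.

We know of no other proof for Laplacians. The closest simplification is that of Rigollet and Tsybakov (2012) for sparse covariance matrices. They replace the Le Cam–Assouad lemma by a Fano-type theorem, a sparse packing lemma and a Kullback–Leibler estimate. Their Frobenius bound restricts the total number of nonzero entries, not the number in each row, and does not cover Laplacians.

The general principles used below are known. Duchi and Wainwright (2013) count neighborhoods instead of building packings. Chi-squared and related substitutes for Fano's inequality appear in Guntuboyina (2011), Chen et al. (2016), and Venkataramanan and Johnson (2018). The idea of adding a weak bipartite graph to a fixed connected graph is YCP's. Our bipartite graphs are lifts in the sense of Amit and Linial (2002), and Tan and Han (2026) use packings of partial permutations in a related covariance problem. For the upper bound, we follow Soloff et al. (2020) and Pavez (2022) in passing from optimality conditions to the symmetrized Stein loss.

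**Our contributions:**

- We prove the lower bound with a family indexed by independent permutations. The degree constraint holds automatically, and all members have the same diagonal, so squared Frobenius distance is a multiple of Hamming distance. The statistical argument reduces to a one-line count and a one-dimensional Gaussian integral.
- We replace the path by an expander, which keeps the family inside the parameter space. The existence of expanders is the only result quoted in the lower bound. For bounded $d$ it is unavoidable, since the parameter space consists of weighted expanders.
- We give short proofs of YCP's other two theorems. Their upper bound requires $n\gtrsim p\log p$, whereas their lower bound requires $p\gg n$. Our two bounds hold in both regimes.

Section 2 sets up the model, Section 3 proves the two bounds, and Section 4 concludes. Theorems are numbered as in YCP. The proof of the main theorem, in Section 3.2, does not use Theorems 1 and 2.

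**Notation:** We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms, $X^\dagger$ for the pseudoinverse, and $[m]=\{1,\dots,m\}$. Eigenvalues are listed in increasing order. For symmetric $X$, put $[\mathcal L^*X]_{ij}=X_{ii}+X_{jj}-2X_{ij}$.

## 2 Laplacian Constrained Gaussian Graphical Models

Let $\mathcal S_L$ be the set of Laplacians
$$\Omega=\sum_{i>j}w_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad w_{ij}\ge0,$$
of connected graphs on $[p]$. Each is positive definite on $\mathbf 1^\perp$. Every graph Laplacian has operator norm at most twice its largest diagonal entry.

Under $\mathbb P_\Omega$, the samples $x_1,\dots,x_n$ are independent centered Gaussian vectors in $\mathbf 1^\perp$ with precision $\Omega$, that is, with covariance $\Omega^\dagger$. Put $S=n^{-1}\sum_\ell x_\ell x_\ell^\top$. The parameter space is
$$\mathcal F(d,M)=\Big\{\Omega\in\mathcal S_L:\ \max_i\#\{j:\Omega_{ij}\ne0\}\le d,\quad \tfrac1M\le\lambda_2(\Omega)\le\lambda_{\max}(\Omega)\le M\Big\}.$$
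Here $M$ is a constant, and the integer $d$ may depend on $n$ and $p$. The diagonal is counted, so each node has at most $d-1$ neighbors.

Given $\lambda\ge0$ and weights $A_{ij}\ge0$, possibly depending on the data, the adaptive estimator of YCP is
$$\widehat\Omega=\arg\min_{\Omega\in\mathcal S_L}\ -\log{\det}^\star\Omega+\operatorname{tr}(\Omega S)+\lambda\sum_{i>j}A_{ij}w_{ij},\tag{1}$$
where $\det^\star$ is the determinant on $\mathbf 1^\perp$. The case $\lambda=0$ is maximum likelihood.

If $X,Y$ are symmetric and $Y\mathbf 1=0$, then $Y=-\sum_{i>j}Y_{ij}(e_i-e_j)(e_i-e_j)^\top$, and so
$$\operatorname{tr}(XY)=-\sum_{i>j}Y_{ij}[\mathcal L^*X]_{ij}.\tag{2}$$
Write $s=\mathcal L^*S$, and write $R=\mathcal L^*\Omega^\dagger$ for the effective resistances of the true graph. For $i\ne j$, the variable $s_{ij}$ has the law of $R_{ij}\chi_n^2/n$, with $R_{ij}>0$. On $\mathcal F(d,M)$ we have $R_{ij}\le2M$.

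**Theorem 1.** *For every $n\ge1$, almost surely, problem (1) has exactly one solution for all choices of $\lambda$ and $A$.*

*Proof.* Almost surely $a=\frac12\min_{i>j}s_{ij}>0$. By (2), the objective is at least $\sum_{i\ge2}\big(a\lambda_i(\Omega)-\log\lambda_i(\Omega)\big)$. Its sublevel sets are therefore compact subsets of $\mathcal S_L$. It is also continuous and strictly convex on the convex set $\mathcal S_L$. ∎

## 3 Rate Optimality under Frobenius Norm

### 3.1 Adaptive Estimator and Minimax Upper Bound

Let $\mathcal S=\{(i,j):i>j,\ w_{ij}>0\}$ be the true edge set, and let $\mathcal S^c$ consist of the remaining pairs $i>j$.

**Theorem 2.** *Let $\Omega\in\mathcal F(d,M)$, $t>0$ and $n\ge8(t+2)\log p$. Put*
$$\delta=\Big(\max_{i>j}R_{ij}\Big)\sqrt{8(t+2)\log p/n},\qquad \eta=\delta+\lambda\max_{\mathcal S}A_{ij}.$$
*With probability at least $1-p^{-t}$, the following holds for all $\lambda,A$ with $\lambda A_{ij}\ge\delta$ on $\mathcal S^c$. If*
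$$\text{(a)}\ \ 8M^2\eta^2|\mathcal S|\le1\qquad\text{or}\qquad\text{(b)}\ \ \delta+\lambda\max_{i>j}A_{ij}\le\frac1{4M},$$
*then the estimator (1) satisfies $\|\widehat\Omega\|_2\le4M$ and $p^{-1}\|\widehat\Omega-\Omega\|_F^2\le4M^4d\,\eta^2$.*

**Remark 1.** Case (a) contains YCP's Theorem 2. With $a=\max_{\mathcal S}A_{ij}$ and $b=\min_{\mathcal S^c}A_{ij}$, they take
$$\lambda^2=8c_d\Big(\max_{i>j} R_{ij}\Big)^2\frac{\log p}{n},\qquad c_d\ge\frac{t+2}{b^2}.$$
Thus $\lambda b\ge\delta$ and $\eta\le\lambda(a+b)$. Their two sample size conditions give (a) and $n\ge8(t+2)\log p$. The resulting bound is $128M^6c_d(a+b)^2\,d\log p/n$, which makes their implied constant explicit.

*Proof of Theorem 2.* We use the tail bound $\mathbb P(|\chi_n^2/n-1|>u)\le2e^{-nu^2/8}$ for $0<u\le1$ (Wainwright, 2019, Example 2.11). By a union bound, $\max_{i>j}|s_{ij}-R_{ij}|\le\delta$ with probability at least $1-p^{-t}$. We work on this event.

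Let $\widehat w$ be the edge weights of $\widehat\Omega$, and set
$$\Delta=\widehat\Omega-\Omega,\qquad X=\Omega^\dagger-\widehat\Omega^\dagger,\qquad g=s+\lambda A-\mathcal L^*\widehat\Omega^\dagger,\qquad h=s+\lambda A-R.$$
Then $\mathcal L^*X=g-h$. Since $g$ is the gradient of the objective at $\widehat w$, optimality gives $g_{ij}\ge0$ and $g_{ij}\widehat w_{ij}=0$. Moreover, $h_{ij}\ge0$ on $\mathcal S^c$ and $|h_{ij}|\le\eta$ on $\mathcal S$. Using $X=\Omega^\dagger\Delta\widehat\Omega^\dagger$ and (2), we get
$$\frac{\|\Delta\|_F^2}{M\|\widehat\Omega\|_2}\le\operatorname{tr}(X\Delta)=\sum_{i>j}(g_{ij}-h_{ij})(\widehat w_{ij}-w_{ij})\le\eta\sum_{\mathcal S}|\Delta_{ij}|\le\eta\sqrt{|\mathcal S|/2}\,\|\Delta\|_F.\tag{3}$$
As $|\mathcal S|\le pd/2$, it remains to show that $\|\widehat\Omega\|_2\le4M$.

In case (a), (3) gives $\|\Delta\|_F\le\|\widehat\Omega\|_2/4$. Hence $\|\widehat\Omega\|_2\le M+\|\widehat\Omega\|_2/4$, which suffices.

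In case (b), all $|h_{ij}|$ are at most $1/(4M)$. Let $\omega$ be column $v$ of $\widehat\Omega$, and let $D=\omega_v$, so that $\sum_i|\omega_i|=2D$. A product $\omega_i\omega_j$ is negative only when $ij$ is an edge of $\widehat\Omega$ at $v$, and then $g_{ij}=0$. Applying (2) with $Y=\omega\omega^\top$ gives
$$\frac{D^2}M-D\le\omega^\top X\omega=\sum_{i>j}\omega_i\omega_j(h_{ij}-g_{ij})\le\frac{2D^2}{4M}.$$
So every diagonal entry of $\widehat\Omega$ is at most $2M$, and $\|\widehat\Omega\|_2\le4M$. ∎

### 3.2 Minimax Lower Bound

In this section $\widehat\Omega$ denotes an arbitrary estimator.

**Theorem 3.** *For every $M>1$ there are constants $c_M>0$ and $p_M$, and an integer $d_M$, with $d_M=4$ whenever $M\ge25$, such that the following holds. If $p\ge p_M$ and*
$$d_M\le d\le\min\Big\{\sqrt p,\ \sqrt{n/\log p}\Big\},\tag{4}$$
*then*
$$\inf_{\widehat\Omega}\sup_{\Omega\in\mathcal F(d,M)}\mathbb P_\Omega\Big\{\frac1p\|\widehat\Omega-\Omega\|_F^2>c_M\frac{d\log p}n\Big\}\ge\frac12.$$
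*In particular,*
$$\inf_{\widehat\Omega}\sup_{\Omega\in\mathcal F(d,M)}\mathbb E_\Omega\,\frac1p\|\widehat\Omega-\Omega\|_F^2\ge\frac{c_M}2\cdot\frac{d\log p}n.$$

**Remark 2.** YCP take $M$ to be an unspecified universal constant. They assume $p\ge cn^\beta$ with $\beta>1$, and $d=o(\sqrt{n/\log p})$. For large $n$ these assumptions give $p\ge p_M$ and $d^2\le n/\log p\le p$, so Theorem 3 yields their lower bound.

The lower restriction on $d$ is implicit in their statement, because the parameter space can otherwise be empty:

- If $d\le3$, the graph is a path or a cycle with weights at most $M$. Then $\lambda_2\le4\pi^2M/p^2$, and $\mathcal F(d,M)$ is empty for large $p$. Thus $d_M=4$ is best possible.
- Cauchy–Schwarz gives $M\operatorname{tr}\Omega\ge\|\Omega\|_F^2\ge\frac d{d-1}(\operatorname{tr}\Omega)^2/p$. A nonempty space therefore needs $M^2\ge\frac d{d-1}\cdot\frac{p-1}p$, so $d_M$ must grow as $M\downarrow1$.

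We first build a finite family in $\mathcal F(d,M)$. We then show that any one matrix is close to only a tiny fraction of the family. Under a fixed reference law, the estimator therefore almost never comes close to some particular member. Finally, we show that this remains so when that member generates the data. The two lemmas are proved immediately afterwards.

*Proof of Theorem 3.* Put
$$\kappa=\frac{\min\{1,4(M-1)^2\}}{8M},\qquad\epsilon=\kappa\sqrt{\frac{\log p}n}.$$

**Step 1: Constructing the sub-parameter set.** We start from a graph with room for more edges.

**Lemma 1.** *There is an integer $d_M$, equal to $4$ if $M\ge25$, with the following property. For all large $p$, some $L_o\in\mathcal F(d_M,M)$ satisfies $\lambda_{\max}(L_o)\le M-2\kappa$ and has at least $p/2$ rows with at most $d_M-1$ nonzero entries.*

Set $k=d-d_M+1$, $m=\lfloor p/(4k)\rfloor$ and $N=k^2m$. Since $d/d_M\le k\le d\le\sqrt p$, for $p\ge16$ we have
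$$m\ge\frac p{8k}\ge\frac{\sqrt p}8,\qquad N\ge\frac{dp}{8d_M},\qquad k\epsilon\le\kappa.\tag{5}$$

Among the rows given by Lemma 1, choose two disjoint sets of $km$ nodes. Let $\Theta$ be the set of all $k\times k$ arrays of $m\times m$ permutation matrices. Each $\theta\in\Theta$ is the biadjacency matrix of a $k$-regular bipartite graph between the two sets. Let $L_\theta$ be its Laplacian, padded with zeros to size $p\times p$, and define
$$\Omega_\theta=L_o+\epsilon L_\theta.$$
Each row of $\Omega_\theta$ has at most $d$ nonzero entries, and $0\preceq\epsilon L_\theta\preceq2\kappa I$ by (5). Hence
$$\Omega_\theta\in\mathcal F(d,M),\qquad\|\Omega_\theta-\Omega_{\theta'}\|_2\le2\kappa\le\frac1{4M}.\tag{6}$$

Identify $\theta$ with a word in $[m]^N$ by recording the position of the $1$ in each row of each block. All the $\Omega_\theta$ have the same diagonal. Each letter at which two words differ accounts for four off-diagonal differences of size $\epsilon$. With $H$ denoting Hamming distance,
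$$\|\Omega_\theta-\Omega_{\theta'}\|_F^2=4\epsilon^2H(\theta,\theta')\le4N\epsilon^2.\tag{7}$$

**Step 2: Counting.** Fix an estimator, write $\mathbb P_\theta=\mathbb P_{\Omega_\theta}$, and consider the events
$$E_\theta=\big\{\|\widehat\Omega-\Omega_\theta\|_F^2\le N\epsilon^2/2\big\}.$$
If $E_\theta$ and $E_{\theta'}$ both occur, then $H(\theta,\theta')\le N/2$ by (7) and the triangle inequality. At most $2^Nm^{N/2}$ words lie within distance $N/2$ of a given word: choose the positions to change, then the new letters. So at most $2^Nm^{N/2}$ of the events occur at once.

On the other hand, $|\Theta|=(m!)^{k^2}\ge(m/e)^N$. Fix any $\theta_0\in\Theta$. Averaging over $\Theta$ gives a $\theta$ with
$$\mathbb P_{\theta_0}(E_\theta)\le\big(2e/\sqrt m\big)^N\le\big(16p^{-1/4}\big)^N.\tag{8}$$

**Step 3: Changing the measure.**

**Lemma 2.** *If $\Omega,\Omega'\in\mathcal F(d,M)$ and $\|\Omega'-\Omega\|_2\le1/(4M)$, then every event $E$ satisfies*
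$$\mathbb P_{\Omega'}(E)^2\le\mathbb P_\Omega(E)\exp\big(nM^2\|\Omega'-\Omega\|_F^2\big).$$

By (6), the lemma applies to $\Omega_{\theta_0}$ and $\Omega_\theta$. By (7), the exponential factor is at most $p^{4M^2\kappa^2N}\le p^{N/16}$. With (8), this gives
$$\mathbb P_\theta(E_\theta)^2\le\big(16p^{-3/16}\big)^N\le\frac14$$
for large $p$. Hence, with $\mathbb P_\theta$-probability at least $1/2$,
$$\frac1p\|\widehat\Omega-\Omega_\theta\|_F^2>\frac{N\epsilon^2}{2p}\ge\frac{\kappa^2}{16d_M}\cdot\frac{d\log p}n.\qquad∎$$

*Proof of Lemma 1.* We quote the existence of expanders in the following form (Friedman, 2008; see also Alon, 2021, Theorem 1.3).

> For fixed $r\ge3$ and $\gamma>0$, and all large $q$ with $qr$ even, there is an $r$-regular graph on $q$ nodes whose adjacency eigenvalues, other than the largest, are at most $2\sqrt{r-1}+\gamma$ in absolute value.

Suppose first that $1<M<25$. Fix an even $r$ with $2/\sqrt r\le1-1/M$. Take such a graph on $p$ nodes with eigenvalue bound $2\sqrt r$, and give each edge weight $1/r$. The nonzero Laplacian eigenvalues lie in $[1/M,\,2-1/M]$, and $2-1/M\le M-2\kappa$. So $d_M=r+2$ works.

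Now suppose that $M\ge25$. Since $3-2\sqrt2>1/7$, there is a cubic graph on $q=2\lfloor p/4\rfloor$ nodes with second Laplacian eigenvalue at least $1/7$. Subdivide $p-q$ of its $3q/2$ edges once each, and let $L$ be the Laplacian of the result. The $p-q\ge p/2$ new nodes have degree two, and $\lambda_{\max}(L)\le6$.

To bound $\lambda_2(L)$, take $x\perp\mathbf 1$. Subtract a constant from $x$ to obtain $y$ with mean zero on the old nodes. If $w$ subdivides $uv$, then $(y_u-y_v)^2\le2(y_u-y_w)^2+2(y_w-y_v)^2$. The spectral gap of the cubic graph therefore gives
$$V:=\sum_{u\text{ old}}y_u^2\le14\,x^\top Lx.$$
For each new node $w$, choose a neighbor $u$ and use $y_w^2\le2(y_w-y_u)^2+2y_u^2$. Each old node is chosen at most three times, so
$$\|x\|^2\le\|y\|^2\le V+2x^\top Lx+6V\le100\,x^\top Lx.$$
Thus $L_o=4L$ has its nonzero eigenvalues in $[1/25,24]$, and $d_M=4$ works. ∎

*Proof of Lemma 2.* Work on $\mathbf 1^\perp$, and let $b_i$ be the eigenvalues of $\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}$. Then $|b_i|\le1/4$ and $\sum_ib_i^2\le M^2\|\Omega'-\Omega\|_F^2$.

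After a linear change of variables, a sample has independent coordinates. Their laws are $N(0,1)$ under $\Omega$ and $N(0,(1+b_i)^{-1})$ under $\Omega'$. For one coordinate, the likelihood ratio has second moment
$$\frac{1+b}{\sqrt{2\pi}}\int_{\mathbb R}e^{-(1+2b)z^2/2}\,dz=\Big(1+\frac{b^2}{1+2b}\Big)^{1/2}\le e^{b^2}.$$
By independence, $Z=d\mathbb P_{\Omega'}/d\mathbb P_\Omega$ satisfies $\mathbb E_\Omega Z^2\le\exp(n\sum_ib_i^2)$. Cauchy–Schwarz now gives
$$\mathbb P_{\Omega'}(E)^2=\big(\mathbb E_\Omega[Z\,1_E]\big)^2\le\mathbb P_\Omega(E)\,\mathbb E_\Omega Z^2.\qquad∎$$

**Remark 3.** For $M<25$, the proof also handles degrees $d<d_M$, provided the parameter space is not on the verge of being empty. Suppose that $\mathcal F(d-1,M')\ne\emptyset$ for a fixed $M'<M$. Any of its members can serve as $L_o$, with $d$ in place of $d_M$ and $\kappa=\min\{(M-M')/2,\,1/(8M)\}$. Steps 1–3 are unchanged. We make no claim about the remaining borderline pairs $(d,M)$. For $M\ge25$ there are none.

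**Remark 4.** The two bounds match under the high-dimensional assumptions of Remark 2. In Theorem 2, take $A_{ij}=1$, $t=1$ and $\lambda=2M\sqrt{24\log p/n}$. Then $\delta\le\lambda\to0$, so (b) holds for large $n$. The normalized loss is at most $1536M^6d\log p/n$ with probability at least $1-1/p$.

Now replace the estimate by zero whenever its operator norm exceeds $4M$. The exceptional event then adds at most $16M^2/p=O(1/n)$ to the risk. The minimax risk is therefore of order $d\log p/n$ in expectation as well.

## 4 Conclusions

The lower bound comes from comparing two quantities. No estimate is close to more than a fraction $(16p^{-1/4})^N$ of the test graphs, while changing the data-generating graph costs a factor of at most $p^{N/16}$ in second moment. The Laplacian constraint enters only through the fixed expander and the regularity of the added graph. Together with the optimality conditions of the penalized likelihood, this establishes the rate $d\log p/n$, including when $p$ is much larger than $n$.
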